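\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\graph}{graph}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}[lemma]{Example}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand*{\thehypothesis}{\Alph{hypothesis}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}

\title{Convergence rates of the Euler scheme under subanalytic state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inflated Euler scheme for differential inclusions with compact
subanalytic state constraints and initial sets, without an inward pointing
condition. For a linear system $\dot x\in Mx+U$ with convex, compact and
subanalytic $U$, the reachable sets converge at an algebraic rate for all such
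time-dependent constraints if and only if $U$ is a polytope whose edges are
parallel to eigenvectors of $M$. In every other case, there are constraints for
which the error decays no faster than a power of $1/|\log h|$. The algebraic
rate extends to nonlinear polytope-valued right-hand sides whose facets have
analytic first integrals. If the constraints do not move and zero is an interior
velocity, then the solution sets converge algebraically in the uniform norm for
every convex- and compact-valued Lipschitz right-hand side.
\end{abstract}

\section{Introduction}

In the absence of state constraints, the Euler scheme for a convex-valued
Lipschitz differential inclusion converges linearly, see the survey \cite{DL}
and, for the effect of a spatial grid, \cite{BR}. Baier, Chahma and Lempio
\cite{BCL} obtained the same order for constrained problems under an inward
pointing condition. Such conditions yield linear estimates for the distance from
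an almost feasible trajectory to the feasible ones \cite{BBV,BFV}, and their
higher order variants yield H\"older estimates \cite{CKR}. They require that the
system can be steered from the boundary of the constraint set into its interior.
This may fail as soon as two obstacles touch or an obstacle is faster than the
vehicle.

Rieger \cite{R} introduced an inflated Euler scheme and showed by a compactness
argument that it converges without any condition of this kind. He asked for
assumptions that are substantially weaker than inward pointing and still provide
a rate.

\medskip

We approach this question by admitting all compact subanalytic constraints, and
in particular all bounded ones described by finitely many nonstrict polynomial
inequalities in time and space. We then ask which right-hand sides guarantee an
error $O(h^\alpha)$, with some $\alpha>0$ depending on the data, for every such
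constraint. Section \ref{sec:setting} states the problem, and Section
\ref{sec:aux} provides the tools.

In Section \ref{sec:moving}, we treat polytope-valued right-hand sides whose
facets have analytic first integrals. A robot with a speed limit for each joint
is an example. Here the reachable sets, the life span and the values of the
trajectories at any fixed number of times converge algebraically (Theorem
\ref{thm:rate}). No relation between dynamics and constraints is assumed, so
obstacles may touch, move at any speed and make a collision unavoidable.

Section \ref{sec:log} proves the converse. For linear systems with a convex,
compact and subanalytic control set, we obtain a complete classification
(Theorem \ref{thm:linear}), which is our main result. Either the control set is
a polytope with edges along eigenvectors of the system matrix, and the rate is
always algebraic, or some subanalytic constraint forces an error of at least
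$c|\log h|^{-\gamma}$. The second case includes the double integrator and a point
of bounded Euclidean speed in the plane. For nonlinear subanalytic right-hand
sides whose values have interior points, the structure assumed in Section
\ref{sec:moving} is necessary locally on an open and dense set (Theorem
\ref{thm:nonlinear}).

In Section \ref{sec:static}, we show that no such structure is needed if the
constraints are stationary and zero is an interior velocity. In this case the
whole solution sets converge algebraically in the uniform norm (Theorem
\ref{thm:static}).

\medskip

Several ingredients have predecessors. Our monomial charts come from the
preparation theorem of Parusi\'nski \cite{P} and Lion and Rolin \cite{LR}, and
resemble the parametrizations in \cite{CPW}. Passing to rapidly converging
subsequences is a device from semialgebraic Ramsey theory, see \cite{BuM}.
Monotone curves in tame sets of dimension at most two are constructed in
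\cite{BGV}. It is known that reachable sets of analytic systems need not be
subanalytic \cite{LS} and may involve exponentially flat terms \cite{ABCK}, and
such terms cause our lower bounds. The shortcuts in Section \ref{sec:static} are
modelled on the treatment of inner distances by Kurdyka and Orro \cite{KO}.

\section{Setting and notation}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius
$r$ around the origin, and $\dist$ and $\dist_H$ for the Hausdorff semidistance
and distance, with $\dist(x,\emptyset)=\infty$. Unless they are defined
otherwise, $C$ and $c$ denote positive constants that depend neither on the
step-size nor on the trajectory under consideration.

We consider the problem
\begin{align}
&\dot x(t)\in F(t,x(t))\quad\text{for almost every }t,\label{ODI}\\
&x(0)\in X_0,\qquad x(t)\in A(t)\quad\text{for all }t,\label{SC}
\end{align}
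under the following standing assumptions.

\begin{hypothesis}\label{hyp:basic}
\begin{itemize}
\item[(1)] The map $F:[0,T]\times\R^d\rightrightarrows\R^d$ has nonempty, convex
and compact values, and there is $L>0$ with
$\dist(F(t,x),F(t',x'))\le L|t-t'|+L\|x-x'\|$.
\item[(2)] The sets $K:=\graph(A)\subset[0,T]\times\R^d$ and $X_0\subset\R^d$ are
compact and subanalytic, and $X_0\cap A(0)\ne\emptyset$.
\end{itemize}
\end{hypothesis}

Let $S^c(\tau)$ be the set of absolutely continuous solutions of \eqref{ODI},
\eqref{SC} on $[0,\tau]$. The reachable sets, the reachable tube and the life
span are
\[R(\tau):=\{x(\tau):x\in S^c(\tau)\},\quad \mathcal R:=\graph(R),\quad
\tau^*:=\max\{\tau:R(\tau)\ne\emptyset\}.\]
Put $K_\eps:=\{z\in[0,T]\times\R^d:\dist(z,K)\le\eps\}$. An
\emph{$\eps$-solution} is a solution of \eqref{ODI} with graph in $K_\eps$ and
$\dist(x(0),X_0)\le\eps$.

We use the scheme from \cite{R}. Let $h=T/N$ and $t_n=nh$, and let $P$ be any
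bound for $\|F\|$ on $K$. Let $\Delta_N\subset\R^d$ be a net that meets every
closed ball of radius $\delta_N\in[0,h^2]$. The choice $\Delta_N=\R^d$,
$\delta_N=0$ gives the scheme without spatial discretization. With
\[\beta_N:=L(P+1)h^2+(2+Lh)\delta_N,\]
the set $S^c_N(\nu)$ consists of all $(y_n)_{n=0}^\nu\subset\Delta_N$ such that
\begin{align*}
&y_{n+1}\in y_n+hF(t_n,y_n)+B_{\beta_N},\\
&\dist(y_0,X_0)\le\delta_N,\qquad \dist(y_n,A(t_n))\le\delta_N.
\end{align*}
The endpoints $y_\nu$ form the set $R_N(\nu)$. The points $(t_\nu,y_\nu)$ with
$0\le\nu\le N$ form the tube $\mathcal R_N$, and the largest time occurring in
it is $\tau_N^*$.

\medskip

The word subanalytic will always mean globally subanalytic, which makes no
difference for bounded sets. We need the following facts.
\begin{itemize}
\item[(S1)] Sets defined from subanalytic sets by first order formulas are
subanalytic. Subanalytic sets have finite stratifications into connected
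subanalytic analytic manifolds, and subanalytic functions are piecewise
analytic. A positive subanalytic function of $\rho\in(0,1)$ exceeds a power of
$\rho$ for small $\rho$. See \cite{DM}.
\item[(S2)] If finitely many closed subanalytic sets $Y_i$ have a nonempty
intersection $Y$, then on every bounded set we have
$\dist(z,Y)\le C\max_i\dist(z,Y_i)^\alpha$ for some $C,\alpha>0$. This is
{\L}ojasiewicz's inequality \cite[\S6]{BM}.
\item[(S3)] For every compact connected subanalytic set, there are $C,\alpha>0$
such that any two of its points $p,q$ are joined within the set by a path of
length at most $C\|p-q\|^\alpha$, see \cite[\S6]{BM}.
\item[(S4)] Given finitely many subanalytic functions of
$(w,\zeta)\in\R^j\times\R$, the space can be partitioned into finitely many
graphs $\{w\in B,\ \zeta=\theta(w)\}$ and bands
\[\{w\in B,\ a(w)<v<b(w)\},\qquad v:=\pm(\zeta-\theta(w)),\]
with $0\le a<b$ and possibly $b\equiv\infty$, such that on every band each of
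the functions has the form
\[a_0(w)v^{q_0}\,V\big(a_1(w)v^{q_1},\dots,a_l(w)v^{q_l}\big).\]
All data are subanalytic, the $q_i$ are rational, the argument of $V$ is
bounded, and $V$ is analytic and without zeros near the closure of the range of
its argument. This is the preparation theorem \cite{LR,P}, as stated in
\cite[Theorem 2.4]{CM}.
\end{itemize}

\section{Auxiliary results}\label{sec:aux}

The first lemma contains everything we need to know about the scheme. Apart from
the jump allowed in part (ii), its arguments are those of \cite{R}.

\begin{lemma}\label{lem:scheme}
\begin{itemize}
\item[(i)] For every $y\in S_N^c(\nu)$, there is a $Ch$-solution $x$ on
$[0,t_\nu]$ with $\max_n\|y_n-x(t_n)\|\le Ch$.
\item[(ii)] Let $x:[0,t_\nu]\to\R^d$ be right-continuous and satisfy \eqref{SC}.
Assume that $x$ solves \eqref{ODI}, except for at most one jump of height at
most $Lh^2/2$ at a grid point. Then some $y\in S_N^c(\nu)$ satisfies
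$\max_n\|y_n-x(t_n)\|\le\delta_N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The points $y_n$ and their difference quotients are uniformly bounded. The
linear interpolant therefore has its graph in $K_{Ch}$ and satisfies
$\dist(\dot y(t),F(t,y(t)))\le Ch$. Now apply Filippov's theorem
\cite[Theorem 2.4.1]{AC}.

(ii) Choose $y_n\in\Delta_N$ with $\|y_n-x(t_n)\|\le\delta_N$. On
$(t_n,t_{n+1})$, we have
$\dist(\dot x(t),F(t_n,y_n))\le L(P+1)(t-t_n)+L\delta_N$. By convexity,
\[\dist\big(x(t_{n+1}-)-x(t_n),hF(t_n,y_n)\big)\le\tfrac12L(P+1)h^2+Lh\delta_N.\]
Adding $2\delta_N$ and the height of the jump, we stay below $\beta_N$.
\end{proof}

Next we construct local coordinates in which given functions are almost
monomials. Write the points of $\R^k\times\R^n$ as $(\lambda,z)$, where $\lambda$
is a parameter, and fix an ultrafilter $\cU$ on this set. We say that a
statement holds \emph{mostly} if it holds on a member of $\cU$. A \emph{chart}
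consists of
\begin{itemize}
\item a subanalytic set $\Lambda\subset\R^k$ such that mostly
$\lambda\in\Lambda$, and a subanalytic map $y:\R^{k+n}\to(0,\infty)^r$ with
$r\ge0$,
\item a finite list $\mu=(\mu_l)_l$ of \emph{monomials}
$\mu_l(\lambda,y)=c_l(\lambda)y^{b_l}$, with $c_l>0$ subanalytic and
$b_l\in\mathbb Q^r$, such that $\mu(\lambda,y(\lambda,z))$ has a finite limit
$\mu^*$ along $\cU$, and an open box $W\ni\mu^*$,
\item a subanalytic map $\Phi$ from
$\Omega:=\{(\lambda,y)\in\Lambda\times(0,\infty)^r:\mu(\lambda,y)\in W\}$ to
$\R^n$, of class $C^1$ in $y$, such that mostly $\Phi(\lambda,y(\lambda,z))=z$.
\end{itemize}
The limit of a function $g$ on $\Omega$ is that of $g(\lambda,y(\lambda,z))$
along $\cU$. We call $g$ \emph{prepared} if $g\equiv0$ or
\[g(\lambda,y)=\pm c(\lambda)y^a\,u(\mu(\lambda,y))\]
with a monomial $c(\lambda)y^a$ and a positive function $u\in C^1(W)$. A chart is
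\emph{refined} by shrinking $\Lambda$ and $W$ and by appending monomials with
finite limits to $\mu$. This keeps prepared functions prepared.

Products of prepared functions and rational powers of positive ones are
prepared. In addition, we have the following rule.
\begin{itemize}
\item[(R)] If $g_1,\dots,g_j$ are prepared and have finite limits, and if $V$ is
$C^1$ and nonzero near the limit of $(g_1,\dots,g_j)$, then $V(g_1,\dots,g_j)$ is
prepared after a refinement.
\end{itemize}
Indeed, the monomial factors of the nonzero $g_i$ have finite limits and can be
appended to $\mu$. Then $V(g_1,\dots,g_j)$ is a $C^1$ function of $\mu$ without
zeros near $\mu^*$. In particular, let $g,g'$ be prepared and positive. Then
$g+g'$ becomes prepared, because one of $g'/g$ and $g/g'$ has a finite limit. If
$\lim g'/g<1$, then $g-g'$ becomes prepared and positive.

\begin{lemma}\label{lem:chart}
For finitely many subanalytic functions $f$ on $\R^{k+n}$, there is a chart in
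which all functions $f(\lambda,\Phi(\lambda,y))$ are prepared.
\end{lemma}

Note that if the indicator function of a set $Z\in\cU$ is prepared, then it has
no zero on $\Omega$, so that $(\lambda,\Phi(\lambda,y))\in Z$ on all of $\Omega$.

\begin{proof}
We use induction on $n$. For $n=0$, take $r=0$ and a subanalytic set
$\Lambda\in\cU$ on which every $f$ has constant sign.

For $n\ge1$, write $(\lambda,z)=(w,z_n)$ and apply (S4). One piece of the
partition belongs to $\cU$. We apply the induction hypothesis to the image of
$\cU$ under the projection onto $w$, extending functions on the base $B$ by
zero. If the piece is a graph, we prepare $1_B$, $\theta$ and the functions
$f(w,\theta(w))$, and set $\Phi_n:=\theta$.

If the piece is a band, we prepare $1_B$, $\theta$, $a$, all coefficients $a_i$
and, when $b$ is finite, $b$ and $b-a$. We add the coordinate
$y_{r+1}:=\min\{v-a,b-v\}$, extended by $1$ outside the band. One of the
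identities
\[v=a+y_{r+1},\qquad v=b-y_{r+1}\]
holds mostly. We use it to define $v$, and hence $\Phi_n:=\theta\pm v$, as a
function of $(\lambda,y)$. If $b$ is finite, then $y_{r+1}/(b-a)$ and
$y_{r+1}/b$ have limits at most $1/2$. By (R), we can therefore refine the chart
so that $v$ is prepared and $a<v<b$ on $\Omega$. Then $(\lambda,\Phi)$ maps
$\Omega$ into the band. The arguments of $V$ are prepared and bounded, and $V$ is
analytic and nonzero near their limit. Rule (R) shows that every $f$ becomes
prepared.
\end{proof}

Two real numbers $a,a'$ are called \emph{$\kappa$-separated} if both are zero,
or if both are nonzero and $\big|\log|a'/a|\big|\ge\kappa$. The next lemma joins
points with separated function values by a path along which no function turns
back.

\begin{lemma}\label{lem:path}
Let $Z\subset\R^{k+n}$ and $f_0,\dots,f_m:Z\to\R$ be subanalytic. There exist
$\kappa>0$ and a cover of $Z$ by subanalytic sets $Z_1,\dots,Z_J\subset Z$ with
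the following property. If $(\lambda,z)$ and $(\lambda,z')$ lie in the same
$Z_j$, and if $f_i(\lambda,z)$ and $f_i(\lambda,z')$ are $\kappa$-separated for
all $i$, then there is a $C^1$ path $\gamma$ from $z$ to $z'$ such that
$(\lambda,\gamma(\cdot))$ stays in $Z$ and every $f_i(\lambda,\gamma(\cdot))$ is
monotone.
\end{lemma}

\begin{proof}
It suffices to find, in every ultrafilter $\cU\ni Z$, a subanalytic subset of
$Z$ that has this property for some $\kappa$. Finitely many of these subsets
then cover $Z$, since otherwise their complements in $Z$ would lie in a common
ultrafilter.

Take a chart in which $1_Z$ and all $f_i$ are prepared, and let $I$ be the set of
indices with $f_i\not\equiv0$ on $\Omega$. For fixed $\lambda$, we use the
coordinates $\xi=(\log y_1,\dots,\log y_r)$, in which
\[\log|f_i|=\text{const}+a_i\cdot\xi+\log u_i(\mu(\xi))\quad(i\in I),\qquad
\mu_l(\xi)=c_le^{b_l\cdot\xi}.\]
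Shrink $W$ so that on $W$ every $\log u_i$ has bounded gradient and oscillation
at most $1$, and $\log\mu_l$ has oscillation at most $1$ whenever $\mu_l^*>0$. Set
\[\mathcal N:=\{e\in\R^r: b_l\cdot e=0\text{ whenever }\mu_l^*>0\}.\]
For every $\sigma\in\{\pm1\}^I$ such that the system $\sigma_ia_i\cdot e\ge1$,
$i\in I$, has a solution in $\mathcal N$, fix one solution $e_\sigma$. We claim
that for large $\kappa$ and small $\rho>0$, the set
\[\{(\lambda,z):\lambda\in\Lambda,\ \|\mu(\lambda,y(\lambda,z))-\mu^*\|\le\rho,\
\Phi(\lambda,y(\lambda,z))=z\}\in\cU\]
has the required property.

Let $\xi,\xi'$ be the coordinates of two of its points as in the statement, let
$w:=\xi'-\xi$, and let $\sigma_i$ be the sign of the increment of $\log|f_i|$.
Then $\sigma_ia_i\cdot w\ge\kappa-1$ for $i\in I$. Moreover, $|b_l\cdot w|\le1$
whenever $\mu^*_l>0$, so that $\dist(w,\mathcal N)\le C$. If $\kappa$ is large,
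the projection of $w$ to $\mathcal N$ shows that $e:=e_\sigma$ is defined. As
there are only finitely many $e_\sigma$, we can also ensure
\begin{equation}\label{eq:rest}
\sigma_ia_i\cdot(w-e)\ge0\quad(i\in I).
\end{equation}

For $s\in[0,1]$, put $\bar\mu_l(s):=\mu_l(\xi+s(w-e))$ and
\[\hat\xi(s):=\xi+s(w-e)+g(s)e,\]
where $g$ is a nondecreasing $C^1$ function with $g(0)=0$ and $g(1)=1$, to be
chosen below. Then $\mu_l(\hat\xi(s))=\bar\mu_l(s)\exp(g(s)b_l\cdot e)$. Each
$\bar\mu_l$ is smooth and monotone, and for each $l$ we have $b_l\cdot e=0$ or
$\mu_l^*=0$. Hence, with $\omega:=\sum_l|\bar\mu_l'|$,
\[\int_0^1\omega\le C\rho,\qquad \|\mu(\hat\xi)-\mu^*\|\le C\rho,\qquad
\big\|\tfrac{d}{ds}\mu(\hat\xi)\big\|\le C(\omega+\rho g'),\]
where $C$ does not depend on $\rho$, $\lambda$, $g$ or the two points. For small
$\rho$, the path $\hat\xi$ thus stays in the chart, and \eqref{eq:rest} gives
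\[\sigma_i\tfrac{d}{ds}\log|f_i|\ge g'-C_1(\omega+\rho g')\ge\tfrac12g'-C_1\omega\]
with a constant $C_1$ of the same kind. If $\rho$ is so small that
$2C_1\int_0^1\omega\le1$, we can take $g':=2C_1\omega+1-2C_1\int_0^1\omega$. Then
all $f_i$ are monotone along the image of $\hat\xi$ under $\Phi$, which joins $z$
to $z'$.
\end{proof}

Separated values can be found in every long sequence after a translation.

\begin{lemma}\label{lem:ramsey}
For all $\kappa$, $m$ and $J$, there is a number $Q$ such that any $Q$ vectors in
$\R^{m+1}$ include $J+1$ which, after subtraction of a common vector, are
pairwise $\kappa$-separated in every coordinate.
\end{lemma}

\begin{proof}
The property passes to subsequences, so we may treat one coordinate at a time. A
long sequence of real numbers contains many equal terms, in which case we
subtract their value, or a set $Y_0$ of $2^{q+1}$ distinct terms with $q$ large.
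Given $Y_j$, bisect its convex hull, and let $Y_{j+1}$ be the part of $Y_j$ in a
closed half that contains at least half of its points. The diameters $D_j$ of
these sets satisfy $0<D_{j+1}\le D_j/2$ for $j<q$. Pick $a\in Y_q$, and let
$a_j\in Y_j$ be farthest from $a$. Then $D_j/2\le|a_j-a|\le D_j$. Hence
$a_j-a$ and $a_{j'}-a$ are $\kappa$-separated whenever
$(j'-j-1)\log2\ge\kappa$.
\end{proof}

\section{Moving constraints}\label{sec:moving}

In this section, we impose a condition on the right-hand side alone.

\begin{hypothesis}\label{hyp:facets}
There are functions $\varphi_1,\dots,\varphi_m$, real analytic near
$[0,T]\times\R^d$, such that
\begin{equation}\label{eq:facets}
F(t,x)=\{v\in\R^d:\partial_t\varphi_i(t,x)+\nabla_x\varphi_i(t,x)\cdot v\ge0,\
i=1,\dots,m\}.
\end{equation}
\end{hypothesis}

Every constant polytope has this form with linear $\varphi_i$. So do analytic
differential equations and decoupled systems
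$\dot x_j\in[f_j^-(t,x_j),f_j^+(t,x_j)]$ with analytic Lipschitz data, where the
$\varphi_i$ are, up to sign, components of the inverse flows.

Let $G_\eps$ be the set of pairs $((t,x),(t',x'))$ with $t\le t'$ such that some
solution of \eqref{ODI} on $[t,t']$ with graph in $K_\eps$ leads from $x$ to
$x'$. Although solutions may touch the obstacles infinitely often, this relation
has a finite description.

\begin{proposition}\label{prop:relation}
Under Hypotheses \ref{hyp:basic} and \ref{hyp:facets}, the set
\[\mathcal G:=\{(\eps,z,z'):\eps\in[0,1],\ (z,z')\in G_\eps\}\]
is compact and subanalytic.
\end{proposition}

\begin{proof}
Compactness follows from the Arzel\`a--Ascoli theorem and the convergence theorem
\cite[Theorem 1.4.1]{AC}. Put $\varphi_0(t,x):=t$ and
$\varphi:=(\varphi_0,\dots,\varphi_m)$. All components of $\varphi$ are
nondecreasing along solutions. Apply Lemma \ref{lem:path} with the parameter
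$\lambda=(\eps,a)\in[0,1]\times\R^{m+1}$ to
\[Z:=\{(\eps,a,z):z\in K_\eps\},\qquad f_i(\eps,a,z):=\varphi_i(z)-a_i.\]
Let $E_\eps$ consist of the pairs $(z,z')$ that satisfy
$\varphi(z)\le\varphi(z')$ componentwise and meet the assumptions of that lemma
for some $a$. By (S1), the sets $E_\eps$ and their closures $\bar E_\eps$ form
subanalytic families.

We first show $\bar E_\eps\subset G_\eps$. A pair in $E_\eps$ is joined by a
$C^1$ path $(t(s),x(s))$ in $K_\eps$ along which $\varphi$ is nondecreasing. Where
$t'>0$, formula \eqref{eq:facets} gives $x'/t'\in F(t,x)$. Where $t'=0$, it shows
that $x'$ is a recession direction of the compact set $F(t,x)$, so that $x'=0$.
Thus $\|x'\|\le Ct'$, and $x$ is a Lipschitz function of $t$. Almost every time is
a regular value of $t(\cdot)$, so this function solves \eqref{ODI}. The inclusion
follows because $G_\eps$ is closed.

Now let $z(t)=(t,x(t))$, $t\in[t',t'']$, be the graph of a solution in $K_\eps$.
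Lemma \ref{lem:ramsey} and the pigeonhole principle give a number $Q$, independent
of $\eps$ and $x$, such that
\begin{equation}\label{eq:pair}
\text{any $Q$ distinct times include $s<s'$ with $(z(s),z(s'))\in E_\eps$.}
\end{equation}
Call two times $s<s'$ linked if $(z(s),z(s'))\in\bar E_\eps$. Every time $s$ is
linked to all other times in a neighborhood of $s$. Otherwise, there would be a
strictly monotone sequence $s_j\to s$ of times not linked to $s$. By
\eqref{eq:pair} and the infinite Ramsey theorem, any two terms of some
subsequence are linked. Fixing one of them and letting the other tend to $s$
gives a contradiction.

Consider the times that can be reached from $t'$ by a finite increasing chain of
links. By what we have just shown, their supremum can be reached as well and
equals $t''$. Take a shortest such chain $t'=s_0<\dots<s_p=t''$. No two of
$s_0,s_2,s_4,\dots$ are linked, so $p\le2Q$ by \eqref{eq:pair}. Consequently,
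$G_\eps$ is the union of the diagonal of $K_\eps$ and the $p$-fold compositions of
$\bar E_\eps$ with $p\le2Q$, and (S1) applies.
\end{proof}

The convergence rates now follow from {\L}ojasiewicz's inequality.

\begin{theorem}\label{thm:rate}
Assume Hypotheses \ref{hyp:basic} and \ref{hyp:facets}.
\begin{itemize}
\item[(i)] There are $C,\alpha>0$ such that for all $N$,
\[\dist_H(\mathcal R_N,\mathcal R)\le Ch^\alpha\quad\text{and}\quad
|\tau^*_N-\tau^*|\le Ch^\alpha.\]
\item[(ii)] For every $\tau\in[0,\tau^*]$ and $k\ge1$, there are $C,\alpha>0$
with the following property. For all $N$, all
$y\in S_N^c(\lfloor\tau/h\rfloor)$ and any $k$ indices
$n\le\lfloor\tau/h\rfloor$, some $x\in S^c(\tau)$ satisfies
$\|y_n-x(t_n)\|\le Ch^\alpha$ at these indices. Moreover,
\[\dist_H\big(R_N(\lfloor\tau/h\rfloor),R(\tau)\big)\le Ch^\alpha.\]
\end{itemize}
\end{theorem}

\begin{proof}
All sets involved are nonempty and uniformly bounded, so we may assume that $h$
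is small. By Lemma \ref{lem:scheme}(ii), the semidistances from the exact sets to
the discrete ones are at most $Ch$.

Let $y$ be as in (ii). Lemma \ref{lem:scheme}(i) provides a nearby
$\eps$-solution with $\eps=Ch\le1$. Let $z_0,\dots,z_{k+1}$ be the points of its
graph at time zero, at the $k$ given times in increasing order, and at the final
time. The tuple $(\eps,z_0,\dots,z_{k+1})$ has distance at most $\eps+h$ from each
of the sets defined by
\[\eps=0,\qquad z_0\in\{0\}\times X_0,\qquad
(\eps,z_j,z_{j+1})\in\mathcal G,\qquad z_{k+1}\in\{\tau\}\times\R^d.\]
These sets are closed and subanalytic by Proposition \ref{prop:relation}. Their
intersection is nonempty, and each of its tuples lies on the graph of a member
of $S^c(\tau)$. By (S2), there is $x\in S^c(\tau)$ whose graph passes within
$Ch^\alpha$ of all $z_j$, where we may take $\alpha\le1$. Since $x$ is
$P$-Lipschitz, this proves (ii).

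The same argument with $k=0$ and without the last condition applies to all
horizons at once and gives $\dist(\mathcal R_N,\mathcal R)\le Ch^\alpha$. The
estimate for the life span follows by projecting to the time axis.
\end{proof}

The exponent must depend on the constraints.

\begin{example}\label{ex:cusp}
Let $F\equiv[-1,1]^2$, $X_0=\{(1,0)\}$, $T=3/2$ and $\delta_N=0$, and let $A(t)$
consist of the two arcs $(s,0)$ and $(s,s^j/j)$, $s\in[0,1]$, where $j\ge2$. Exact
solutions can change arcs only at the origin, so they reach the second arc only
up to $s=1/2$. The scheme can change arcs in one step as soon as $s\le h^{1/j}$.
Hence $\dist(R_N(N),R(T))\ge2h^{1/j}-3h$ for small $h$.
\end{example}

\section{Logarithmic lower bounds}\label{sec:log}

We say that $F$ is \emph{slow at time} $\tau\in(0,T]$ if there are $A$ and $X_0$
satisfying Hypothesis (\ref{hyp:basic}2) such that $S^c(\tau)$ is a singleton
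and, for some $c,\gamma>0$,
\begin{equation}\label{eq:slow}
\dist\big(R_N(\lfloor\tau/h\rfloor),R(\tau)\big)\ge c|\log h|^{-\gamma}
\quad\text{for all large }N.
\end{equation}
The error of the solution sets then obeys a lower bound of the same form.
Throughout this section, we abbreviate $s:=\tau-t$.

The idea is to confine the solutions to a thin surface on which perturbations
can grow like $\exp(1/s)$.

\begin{proposition}\label{prop:slow}
Assume Hypothesis (\ref{hyp:basic}1). Let $\bar x$ be a solution of \eqref{ODI}
on $[0,\tau]$ with subanalytic graph. Suppose that near $\tau$ it is an integral
curve of a vector field $f(t,x)$, which is analytic near $(\tau,\bar x(\tau))$ and
belongs to $F(t,x)$ for $t\le\tau$. Let $p$ and $e$ be $\R^d$-valued functions,
analytic near $\tau$ except that $e$ may have a pole at $\tau$, and let $q$ be a
positive integer. Assume that for all $t<\tau$ close to $\tau$,
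\begin{itemize}
\item[(a)] $p\cdot(v-\dot{\bar x})\le0$ for all $v\in F(t,\bar x)$,
\item[(b)] $p\cdot e>0$,
\item[(c)] $\dot{\bar x}+\lambda(s^{-2}e+\dot e)\in F(t,\bar x+\lambda e)$ for all
$\lambda\in[0,s^q]$.
\end{itemize}
Then $F$ is slow at time $\tau$.
\end{proposition}

\begin{proof}
Increase $q$ until $\hat e:=s^qe$ is analytic and vanishes at $\tau$. Let
$\Psi(t,t',\cdot)$ be the flow of $f$ from time $t'$ to time $t$. Fix
$\tau_0\in(0,\tau)$ with $\tau-\tau_0\le1$ so close to $\tau$ that (a)--(c) hold
on $[\tau_0,\tau)$ and that the points
\[w(t,t'):=\Psi(t,t',\bar x(t')+\hat e(t')),\qquad\tau_0\le t'\le t\le\tau,\]
are defined. The flow is bi-Lipschitz, and $\hat e$ is analytic without zeros in
$[\tau_0,\tau)$. Therefore, for some $\gamma>0$,
\begin{equation}\label{eq:away}
\|w(t,t')-\bar x(t)\|\ge c(\tau-t')^\gamma.
\end{equation}
Put $X_0:=\{\bar x(0)\}$, $A(t):=\{\bar x(t)\}$ for $t<\tau_0$, $A(t):=\emptyset$
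for $t>\tau$, and
\[A(t):=\{\bar x(t)+\theta\hat e(t):\theta\in[0,1]\}\cup
\{w(t,t'):t'\in[\tau_0,t]\}\]
for $t\in[\tau_0,\tau]$. The graph of $A$ is compact and subanalytic.

Let $x\in S^c(\tau)$, and let $t^*\ge\tau_0$ be the largest time up to which
$x=\bar x$. Suppose that $t^*<\tau$. By \eqref{eq:away}, we have
$x=\bar x+\lambda e$ shortly after $t^*$, with a Lipschitz function $\lambda\ge0$
and $\lambda(t^*)=0$. Condition (a) and the Lipschitz continuity of $F$ give
\[p\cdot(\dot\lambda e+\lambda\dot e)\le L\|p\|\|e\|\lambda.\]
By (b), this implies $\dot\lambda\le C\lambda$ near $t^*$. Gronwall's lemma yields
$\lambda=0$, contrary to the choice of $t^*$. Thus $S^c(\tau)=\{\bar x\}$.

For large $N$, let $\tau_1$ be the first grid point after $\tau_0$, and set
$\lambda(t):=c_0h^2\exp(1/s)$, so that $\dot\lambda=s^{-2}\lambda$. We choose
$c_0>0$ independently of $N$ such that $\lambda(\tau_1)\|e(\tau_1)\|\le Lh^2/2$.
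Let $\tau_2\in(\tau_1,\tau)$ be the time at which $\lambda=s^q$. Define
\[x(t):=\begin{cases}\bar x(t),&t<\tau_1,\\
\bar x(t)+\lambda(t)e(t),&\tau_1\le t\le\tau_2,\\
w(t,\tau_2),&\tau_2\le t\le\tau.\end{cases}\]
By (c), this function meets the assumptions of Lemma \ref{lem:scheme}(ii) with
$\nu=\lfloor\tau/h\rfloor$. From $\lambda(\tau_2)\le1$, we get
$\tau-\tau_2\ge1/(3|\log h|)$ for large $N$, and in particular $\tau_2<t_\nu$. By
\eqref{eq:away}, the resulting Euler trajectory satisfies
\[\|y_\nu-\bar x(\tau)\|\ge c|\log h|^{-\gamma}-\delta_N-Ph,\]
which proves \eqref{eq:slow}.
\end{proof}

Such data exist whenever a solution uses regular boundary velocities but
violates the adjoint equation of the maximum principle.

\begin{lemma}\label{lem:adjoint}
Let $\bar x$ be a solution on $[0,\tau]$ with subanalytic graph, which is analytic
near $\tau$. Assume that near $(\tau,\bar x(\tau),\dot{\bar x}(\tau))$, the graph
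of $F$ is given by $H(t,x,v)\le0$ with $H$ analytic and $H_v\ne0$, and that
$H(t,\bar x,\dot{\bar x})=0$ near $\tau$. If $H_x-\frac{d}{dt}H_v$, evaluated along
$\bar x$, is not a multiple of $H_v$ at time $\tau$, then there exist $f$, $p$,
$e$ and $q$ as in Proposition \ref{prop:slow}.
\end{lemma}

\begin{proof}
Put $p:=H_v(t,\bar x,\dot{\bar x})$. Then (a) holds by convexity. The implicit
function theorem provides an analytic field
$f(t,x)\in\dot{\bar x}(t)+\R p(t)$ with $H(t,x,f(t,x))=0$ and
$f(t,\bar x)=\dot{\bar x}$. Choose an analytic function $e_0\perp p$ with
$(H_x-\dot p)\cdot e_0=-2$ at time $\tau$, and set $e:=e_0+s^2p/\|p\|^2$. Then
$p\cdot e=s^2$, which is (b). Since $p\cdot\dot e_0=-\dot p\cdot e_0$, we have
\[H_x\cdot e+p\cdot(s^{-2}e+\dot e)=1+(H_x-\dot p)\cdot e_0+O(s)=-1+O(s).\]
For $0\le\lambda\le s^5$ and small $s>0$, Taylor's formula gives
\[H\big(t,\bar x+\lambda e,\dot{\bar x}+\lambda(s^{-2}e+\dot e)\big)
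=\lambda(-1+O(s))+O(\lambda^2s^{-4})\le0.\]
This is (c) with $q=5$.
\end{proof}

We can now classify linear systems. A segment counts as its own edge, and a
point has no edges.

\begin{theorem}\label{thm:linear}
Let $F(t,x)=Mx+U$ with $M\in\R^{d\times d}$ and a nonempty, convex, compact and
subanalytic set $U\subset\R^d$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The set $U$ is a polytope, and each of its edges is parallel to an
eigenvector of $M$.
\item[(ii)] For all $A$ and $X_0$ satisfying Hypothesis (\ref{hyp:basic}2) and
$\tau^*=T$, there are $C,\alpha>0$ with $\dist_H(R_N(N),R(T))\le Ch^\alpha$ for all
$N$.
\item[(iii)] The map $F$ is not slow at time $T$.
\end{itemize}
If they hold, then so do all conclusions of Theorem \ref{thm:rate}.
\end{theorem}

\begin{proof}
Let $D$ be the linear space parallel to the affine hull of $U$.

(i)$\Rightarrow$(ii). Write $U=\{u:p_i\cdot(u-u_i)\ge0\text{ for all }i\}$ with
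$u_i\in U$, using pairs of inequalities for the affine hull and one inequality for
each facet. The space $D$ and the spaces $D_i$ parallel to the facets are spanned
by edge directions and are thus $M$-invariant. Hence $\exp(-tM)$ maps $D$ onto
itself and preserves both sides of $D_i$ in $D$. It follows that $u\in U$ if and
only if $p_i\cdot\exp(-tM)(u-u_i)\ge0$ for all $i$. So Hypothesis \ref{hyp:facets}
holds with
\[\varphi_i(t,x):=p_i\cdot\Big(\exp(-tM)x-\int_0^t\exp(-t'M)u_i\,dt'\Big),\]
and Theorem \ref{thm:rate} applies.

The implication (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). A control $u(t)\in U$ that is analytic near $T$, extended
by a constant to earlier times, yields a solution $\bar x$ and a field
$f=Mx+u(t)$ as in Proposition \ref{prop:slow}. Conditions (a)--(c) then read
\begin{equation}\label{eq:linear}
p\cdot(U-u)\le0,\quad p\cdot e>0,\quad
u+[0,s^q]\,(s^{-2}e+\dot e-Me)\subset U.
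\end{equation}
By (iii), no $u$, $p$, $e$ and $q$ with these properties exist.

Suppose that $MD\not\subset D$. Then $d\ge2$, and we can choose $b\in D$ and
$p\perp D$ with $p\cdot Mb>0$. Let $u$ be a constant in the relative interior of
$U$. Let $\chi$ be the characteristic polynomial of $M$, and write the adjugate of
$\zeta I-M$ as $\sum_{j<d}\zeta^jM_j$. Then $M_{d-1}=I$ and
$M_{d-2}=M-(\operatorname{tr}M)I$. For $\psi(t):=\exp(1/s)$, the quotient
$\psi^{(j)}/\psi$ is a monic polynomial of degree $2j$ in $1/s$. The function
$e:=\sum_{j<d}(\psi^{(j)}/\psi)M_jb$ therefore satisfies
\[p\cdot e=s^{-2(d-2)}(p\cdot Mb+O(s))>0\]
for small $s$, and
\[s^{-2}e+\dot e-Me=\psi^{-1}\big(\tfrac{d}{dt}-M\big)(\psi e)
=\psi^{-1}\big(\chi(\tfrac{d}{dt})\psi\big)\,b.\]
This vector lies in $D$ and is of order $s^{-2d}$. Thus \eqref{eq:linear} holds
with $q=2d+1$, which is a contradiction.

Hence $MD\subset D$. If $\dim D\le1$, this already gives (i). Otherwise, we
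translate $U$ into $D$ and consider only $p$ and $e$ with values in $D$ in
\eqref{eq:linear}. This allows us to assume $D=\R^d$. By (S1), finitely many
connected analytic hypersurfaces form a relatively open and dense subset of
$\partial U$. Let $u(t)$ be an analytic curve in one of them, let $g\le0$ be a local
analytic description of $U$ with $\nabla g\ne0$, and put $p:=\nabla g(u)$. Lemma
\ref{lem:adjoint} with $H=g(v-Mx)$ shows that
\[M^\top p+\dot p\in\R p\quad\text{at time }T.\]
Constant curves give $M^\top p\in\R p$, so every tangent hyperplane is
$M$-invariant. Arbitrary curves then give $\dot p\in\R p$, so the unit normal is
constant on each hypersurface. It follows that $\partial U$ lies in finitely many
supporting hyperplanes, and $U$ is a polytope whose facets are parallel to
$M$-invariant subspaces. The line parallel to an edge is an intersection of such
subspaces, which proves (i).
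\end{proof}

In particular, a square of velocities in the plane always gives an algebraic
rate, while a disc does not. The double integrator $\dot x_1=x_2$,
$|\dot x_2|\le1$ does not either.

For nonlinear right-hand sides with interior points, the same mechanism shows
that Hypothesis \ref{hyp:facets} is close to necessary.

\begin{theorem}\label{thm:nonlinear}
Let $F$ satisfy Hypothesis (\ref{hyp:basic}1). Assume that its values have
interior points and that its graph meets every ball in a subanalytic set. Then
$F$ is slow at some time, or every point of an open and dense subset of
$(0,T)\times\R^d$ has a neighborhood on which \eqref{eq:facets} holds with analytic
functions $\varphi_i$.
\end{theorem}

\begin{proof}
Suppose that $F$ is never slow. The set
$\Gamma:=\{(t,x,v):0<t<T,\ v\in\partial F(t,x)\}$ is the common boundary of the
interior and the exterior of the graph of $F$. Outside a closed, locally
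subanalytic subset $\Gamma_0$ of dimension less than $2d$, it is an analytic
hypersurface, and the graph is locally given by $H\le0$ with $H$ analytic and
$dH\ne0$. If $v'$ is interior to $F(t,x)$, then convexity and Lipschitz continuity
show that $(t,x,v+\theta(v'-v))$ has distance at least $c\theta$ from $\Gamma$ for
small $\theta>0$. Hence $H_v\ne0$.

Let $(\tau,x,v)\in\Gamma\setminus\Gamma_0$, and let $w$ satisfy
$H_t+H_x\cdot v+H_v\cdot w=0$. By the implicit function theorem, the equation
$H(t,\bar x,\dot{\bar x})=0$ has a local analytic solution with
$(\bar x,\dot{\bar x},\ddot{\bar x})(\tau)=(x,v,w)$. We continue it backwards to time
zero by a polygon. This is possible, because backward solutions stay in a compact
set on which the values of $F$ contain balls of a fixed radius, and the center of
such a ball is an admissible velocity for a fixed positive time. Lemma
\ref{lem:adjoint} now yields
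\begin{equation}\label{eq:EL}
(H_x-H_{vt}-H_{vx}v-H_{vv}w)\cdot e=0\quad\text{for all }e\perp H_v.
\end{equation}
We may add any vector orthogonal to $H_v$ to $w$. Hence the second fundamental form
of $\partial F(\tau,x)$ vanishes at $v$.

For $(t,x)$ outside a nowhere dense set, the fiber of $\Gamma_0$ has dimension less
than $d-1$. Then $\partial F(t,x)$ is the closure of finitely many flat pieces, and
$F(t,x)$ is a polytope. Its normalized facet inequalities form a locally subanalytic
family of finite sets. After removing another nowhere dense set, they are locally
given by analytic functions $H=p(t,x)\cdot v-b(t,x)\le0$.

Fix one facet and put $\omega:=p\cdot dx-b\,dt$. For $v$ in the relative interior
of the facet and $e\perp p$, equation \eqref{eq:EL} states that
$d\omega((1,v),(0,e))=0$. Taking differences in $v$, we see that $d\omega$ vanishes
on $\ker\omega$. By Frobenius' theorem, $-\omega$ is locally a positive multiple of
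$d\varphi$ for an analytic function $\varphi$. This gives \eqref{eq:facets}.
\end{proof}

\section{Stationary constraints}\label{sec:static}

If the constraints do not move, a trajectory can afford small detours by
arriving slightly later. This replaces Hypothesis \ref{hyp:facets} and leads to
estimates that are uniform in time.

\begin{hypothesis}\label{hyp:static}
We have $A(t)=A_0$ for all $t\in[0,T]$, and $0$ is an interior point of $F(t,x)$
for all $(t,x)\in K$.
\end{hypothesis}

The set $A_0$ may have cusps, pinch points and parts of different dimensions.
Example \ref{ex:cusp} satisfies this hypothesis, so the exponent below has to
depend on $A_0$.

\begin{theorem}\label{thm:static}
Under Hypotheses \ref{hyp:basic} and \ref{hyp:static}, there are $C,\alpha>0$ such
that for all $\tau\in(0,T]$ and $\eps\in(0,1]$, every $\eps$-solution on $[0,\tau]$
has uniform distance at most $C\eps^\alpha$ from $S^c(\tau)$. Moreover,
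\[\sup_{y\in S_N^c(\lfloor\tau/h\rfloor)}\ \inf_{x\in S^c(\tau)}\
\max_n\|y_n-x(t_n)\|\le Ch^\alpha,\]
and the opposite semidistance is at most $\delta_N$.
\end{theorem}

\begin{proof}
Feasible solutions can be continued by constants. The statements about the scheme
therefore follow from the first one and Lemma \ref{lem:scheme}, and it suffices to
treat small $\eps$.

\emph{Step 1: Geometry.} Choose compact subanalytic sets
$\emptyset=Y_{-1}\subset Y_0\subset\dots\subset Y_d=A_0$ such that
$Y_j\setminus Y_{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. There is
$k\ge2$ such that the following holds for all small $\rho>0$.
\begin{itemize}
\item[(a)] A point within $\rho^k$ of both $X_0$ and $A_0$ is within $\rho$ of
$X_0\cap A_0$.
\item[(b)] Points $p,q\in A_0$ with $\|p-q\|\le\rho^k$ are joined in $A_0$ by a
path of length at most $\rho$.
\item[(c)] Points $p,q\in Y_j$ with $\dist(p,Y_{j-1})\ge\rho/2$ and
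$\|p-q\|\le\rho^k$ are joined by a Lipschitz path $\gamma:[0,1]\to Y_j$ with
$\|\dot\gamma-(q-p)\|\le\rho\|q-p\|$.
\end{itemize}
Statements (a) and (b) follow from (S2) and (S3). For (c), let $r(\rho)$ be the
supremum of all $r\le1$ with the following property. For each $p\in Y_j$ with
$\dist(p,Y_{j-1})\ge\rho/2$, the part of $Y_j-p$ in the product of the $r$-balls of
the tangent and the normal space at $p$ is the graph of a $\rho/2$-Lipschitz map on
the tangent ball. The function $r(\rho)$ is subanalytic, and it is positive by
compactness. By (S1), it exceeds $\rho^k$ for suitable $k$ and small $\rho$. We
obtain $\gamma$ by lifting a segment to this graph.

For small $\eta>0$, define
\[\rho_{-1}:=\eta,\qquad \ell_j:=\rho_{j-1}^{k+1},\qquad
\rho_j:=(\eta\ell_j)^{k+1}\qquad(j=0,\dots,d).\]
Then $\rho_d=\eta^{1/\alpha}$ for some $\alpha>0$ independent of $\eta$. We take
$\eta:=\eps^\alpha$, so that $\rho_d=\eps$.

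\emph{Step 2: Partition of the time interval.} Let $x$ be an $\eps$-solution. Cut
$[0,\tau]$ at the multiples of $\ell_0$ into closed cells of level $0$. In each
cell of level $j$, mark the interval between the first and the last time at which
$\dist(x(t),Y_j)\le\rho_j$, if there are such times. The closure of the rest of the
cell consists of at most two intervals, on which $\dist(x(t),Y_j)\ge\rho_j$. Cut
these at the multiples of $\ell_{j+1}$ to obtain the cells of level $j+1$. By
induction, there are at most $C/\ell_j$ cells of level $j$. Since $\rho_d=\eps$, the
cells of level $d$ are marked entirely. Hence the marked intervals of positive
length cover $[0,\tau]$ and overlap only in endpoints.

\emph{Step 3: Feasible shortcuts.} Near $K$, the values of $F$ are bounded and
contain a fixed ball around zero. There the gauge
$g(z,v):=\min\{\theta\ge0:v\in\theta F(z)\}$ is sublinear in $v$, comparable to
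$\|v\|$, and satisfies
\begin{equation}\label{eq:gauge}
g(z',v)\le(1+C\|z-z'\|)\,g(z,v).
\end{equation}
For each $t$, fix a point $\hat x(t)\in A_0$ nearest to $x(t)$.

Let $[s,s']$ be a marked interval of level $j$, and put $z:=(s,x(s))$. By
\eqref{eq:gauge} and sublinearity, $g(z,x(s')-x(s))\le(1+C\eta)(s'-s)$. Choose
$p,q\in Y_j$ within $\rho_j$ of $x(s)$ and $x(s')$. Then
$\dist(p,Y_{j-1})\ge\rho_{j-1}/2$ and $\|p-q\|\le C\ell_j\le\rho_{j-1}^k$, so (c)
joins $p$ to $q$. Since $2\rho_j\le(\eta\ell_j)^k$, statement (b) joins $\hat x(s)$
to $p$ and $q$ to $\hat x(s')$ by paths of length at most $\eta\ell_j$. Altogether,
we obtain a path in $A_0$ from $\hat x(s)$ to $\hat x(s')$ whose length with respect
to $g(z,\cdot)$ is at most
\[(1+C\eta)(s'-s)+C\eta\ell_j.\]
We traverse it in exactly this time, with constant $g(z,\cdot)$-speed at most one.

By (a) and (b), some point of $X_0\cap A_0$ is joined to $\hat x(0)$ by a path in
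$A_0$ of length at most $\eta$. We traverse it in the same way in time $C\eta$ and
then append all the other paths in order. The bound on the number of cells shows
that the accumulated delay is at most $C\eta$. Restricting to $[0,\tau]$ and using
\eqref{eq:gauge}, we get a Lipschitz path $\gamma:[0,\tau]\to A_0$ with
$\gamma(0)\in X_0$ and
\[\|\gamma(t)-x(t)\|\le C\eta,\qquad
g\big((t,\gamma(t)),\dot\gamma(t)\big)\le1+C\eta.\]

\emph{Step 4: Slowing down.} By \eqref{eq:gauge}, there is $C_1$ such that
\[g\big((t,\gamma(\sigma)),\dot\gamma(\sigma)\big)\le1+C_1(\eta+t-\sigma)\]
for almost every $\sigma$ and all $t\in[\sigma,\tau]$. The function
$\sigma(t):=t-\eta(\exp(C_1t)-1)$ satisfies
$\dot\sigma=1-C_1(\eta+t-\sigma)\in[\frac12,1]$ for small $\eta$. Hence the velocity
of $\gamma\circ\sigma$ has gauge at most one. So $\gamma\circ\sigma\in S^c(\tau)$,
and its distance from $x$ is at most $C\eta=C\eps^\alpha$.
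\end{proof}

\section{Conclusion}

For subanalytic constraints, the question raised in \cite{R} has a positive answer
that involves no inward pointing condition. When the constraints may move
arbitrarily, the deciding property is the integrability of a polyhedral right-hand
side. For linear systems with subanalytic control sets, it is both necessary and
sufficient for algebraic convergence of the reachable sets under all such
constraints.

Three points remain open. First, the exponent in Theorem \ref{thm:rate}(ii) may
depend on the number of observation times, so we have not proved a rate in the
uniform norm for moving constraints. Second, Theorems \ref{thm:rate} and
\ref{thm:nonlinear} do not decide the case of nonlinear right-hand sides that have
the form \eqref{eq:facets} only locally on an open and dense set. Third, Theorem
\ref{thm:static} does not cover vehicles with bounded acceleration among stationary
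obstacles.

\end{document}
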